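# Filtering and Classification without Smoothness: Minimax Rates for Neural Jump ODEs from Random Observation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-output Neural Jump ODEs learn the conditional expectation of an output from irregular and partial observations of an input process. We determine how many training paths this requires, and find that the randomness of the observation times can replace smoothness assumptions. Let the input be a Brownian motion with unknown covariance and an arbitrary adapted drift of bounded energy. Let the output be any bounded random variable. If one observation time is fixed, the minimax risk from $N$ paths does not tend to zero. For Poisson times it equals $N^{-2/(d_*+4)+o(1)}$, where $d_*$ is the largest number of input coordinates observed simultaneously. For asynchronous observations the exponent is therefore $2/5$ in every dimension. We also find the sharp exponent for outputs that vary in time. These exponents are attained by minimizing the usual empirical loss over one layer of a Neural Jump ODE whose other weights do not depend on the unknown law.

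## 1 Introduction

Patient records, transaction data and sensor logs are time series whose entries arrive at irregular times, often for only a few coordinates at once. From such a record one wants to estimate a hidden state, a parameter, a class label or a later outcome. The $L^2$-optimal estimate is the conditional expectation. Classical filters compute it from a model, whereas Neural Jump ODEs (NJODEs) learn it from sample paths (Herrera et al., 2021; Krach et al., 2022). The input-output version (IO NJODE) of Heiss et al. (2024) allows the estimated process $V$ to differ from the observed process $U$.

The guarantees for these models do not say how many paths are needed. At first sight, any answer requires smoothness. A merely measurable regression function of one real covariate cannot be learned at a uniform rate (Györfi et al., 2002, Chapter 3). For path-valued covariates, even smooth regression functions typically admit only logarithmic rates (Meister, 2016).

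We show that irregular sampling removes this obstruction. The output may depend on $U_{1/2}$ in an arbitrarily rough way. With random observation times, however, $U_{1/2}$ is never seen, and the noise between time $1/2$ and the nearest observation smooths the dependence. The output may also depend roughly on the input at many times, but it has only a bounded variance to distribute among them. We make this argument quantitative for an unbounded number of observations.

### 1.1 Applications

The results cover nonlinear filtering with a bounded measurable sensor function. The hidden state may have any dimension, need not be Markov, and may be correlated with the observation noise. The results also cover parameter filtering with random drift and volatility, online classification, and the prediction of any bounded functional of the whole path. Asynchronous observations, for which the exponent is dimension-free, occur when assets trade at different times or medical measurements are taken separately.

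### 1.2 Contribution

Let $d$ be the input dimension, and let at most $d_*$ coordinates be observed at once. We prove the following minimax rates for the excess loss of Heiss et al. (2024).

| Observation times | Output | Minimax risk |
|---|---|---|
| include a fixed time | constant in time | bounded away from $0$ |
| Poisson | constant in time | $N^{-2/(d_*+4)+o(1)}$ |
| Poisson | mean-square time regularity $\beta\le 1/2$ | $N^{-4\beta/(4\beta+d_*+2)+o(1)}$ |
| independent Poisson clocks for the coordinates | constant in time, or $\beta=1/2$ | $N^{-2/5+o(1)}$ for every $d$ |

No smoothness of the drift or of the conditional expectation is assumed. The upper bounds (Theorem 4.6) only require bounded densities of the observation times. The lower bounds are Theorem 4.7 and Proposition 6.1.

The central result is Theorem 4.5. It constructs a single space of $r^{1+d_*/2+o(1)}$ features such that every filter in the class is, up to squared error $r^{-2\beta+o(1)}$, a quotient of two elements of this space.

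### 1.3 Related Work

Consistency of NJODEs was established by Herrera et al. (2021), Krach et al. (2022), Andersson et al. (2024) and Heiss et al. (2024). Krach et al. (2026) removed the continuity assumption on the conditional expectation. These results contain no rates. Bishop and Bonilla (2023) and Horvath et al. (2023) study neural approximation of filters for structured models.

The rates we know of for learning from paths rest on regularity assumptions. Bertin and Klutchnikoff (2019) assume smooth Wiener chaos kernels, and obtain polynomial rates when the chaos expansion is finite. Horvath et al. (2026) treat functionals built from smooth coefficient functions. Denis et al. (2022) classify Markov diffusions with regular coefficients. Delaigle and Meister (2019) estimate the law of a smooth random curve in independent Brownian noise. We are not aware of a previous uniform rate for arbitrary measurable targets.

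Our proof uses several known ideas. Galicza and Pete (2020, Theorem 1.2) use the decomposition of Efron and Stein (1981) to show that a sparse random subset of independent variables reveals little about any function of them; see also Schramm and Steif (2010). We apply this argument to the Lévy–Ciesielski coefficients of Brownian motion, at all scales together. The quotient form of the filter goes back to Kallianpur and Striebel (1968), and our lower bounds follow Assouad's method (Tsybakov, 2009). Related phenomena are the regularizing effect of time integrals along Brownian paths (Davie, 2007) and the absence of aliasing under Poisson sampling (Shapiro and Silverman, 1960).

## 2 Problem Setting

We use the framework of Heiss et al. (2024, Section 2) with horizon $1$ and a scalar output. Vector outputs are treated coordinate-wise.

### 2.1 Processes, Observation Times and Masks

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be a filtered probability space satisfying the usual conditions. The input $U$ is adapted with values in $\mathbb R^d$. The output $V$ is real-valued and jointly measurable. It need not be adapted, so later outcomes are included.

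A random number $n\ge0$ of observations is made at times $0=t_0<t_1<\dots<t_n\le1$. The mask $M_i\subseteq\{1,\dots,d\}$ lists the input coordinates seen at $t_i$. During training, $V_{t_i}$ is seen as well. The training data are $N$ independent copies of this record.

### 2.2 Information $\sigma$-algebra

A *schedule* is a deterministic sequence $\xi=(t_1,M_1,\dots,t_k,M_k)$ with increasing times. We write $U_\xi\in\mathbb R^{|\xi|}$ for the input values it reveals, where $|\xi|=\sum_i|M_i|$. Let $\xi_i$ be the random schedule of the first $i$ observations. The information just after and just before the $i$-th observation is
$$\mathcal A_{t_i}=\sigma(\xi_i,U_{\xi_i}),\qquad \mathcal A_{t_i-}=\sigma(t_i,\xi_{i-1},U_{\xi_{i-1}}).$$

A *query* is a triple $z=(s,\xi,x)$ with $s\in[t_k,1]$ and $x\in\mathbb R^{|\xi|}$. A *predictor* is a measurable function of the query with values in $[-1,1]$. Each path generates the queries
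$$z_i=(t_i,\xi_i,U_{\xi_i}),\qquad z_i^-=(t_i,\xi_{i-1},U_{\xi_{i-1}}).$$
Our target is a jointly measurable version of
$$v(s,\xi,x)=\mathbb E[V_s\mid U_\xi=x].$$

### 2.3 Notation and Assumptions

Fix $\kappa\ge1$, $\beta\in(0,1/2]$ and $1\le d_*\le d$.

**Assumption 1.** For an $\mathbb F$-Brownian motion $W$,
$$U_t=\mu t+\int_0^t b_s\,ds+\Sigma^{1/2}W_t .$$
The pair $(\mu,\Sigma)$ is $\mathcal F_0$-measurable, with $\mathbb E e^{|\mu|/\kappa}\le\kappa$ and $\kappa^{-1}\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}$. The process $b$ is progressively measurable, with $\int_0^1|b_s|^2ds\le\kappa$ almost surely.

**Assumption 2.** We have $|V|\le1$ and $\int_0^{1-h}\mathbb E|V_{t+h}-V_t|^2dt\le\kappa h^{2\beta}$ for all $h\in(0,1)$.

**Assumption 3.** The observation framework $n,(t_i,M_i)_i$ is independent of $(U,V)$.

**Assumption 4.** We have $|M_i|\le d_*$. For all $k\ge1$, masks $m_1,\dots,m_k$ and Borel sets $A$,
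$$\mathbb P\big(n=k,\ (M_i)_i=(m_i)_i,\ (t_1,\dots,t_k)\in A\big)\le\kappa^k\operatorname{Leb}(A).$$

We denote by $\mathcal P_\beta$ the set of laws of $(U,V)$ allowed by Assumptions 1 and 2. Assumption 3 gives $v(z_i)=\mathbb E[V_{t_i}\mid\mathcal A_{t_i}]$ and $v(z_i^-)=\mathbb E[V_{t_i}\mid\mathcal A_{t_i-}]$.

**Remark 2.1.** If $V$ is constant in time, Assumption 2 holds with $\beta=1/2$ as soon as $|V|\le1$. Nothing else is then required of its relation to $U$. Assumption 4 holds for Poisson times of rate $\lambda\le\kappa$. For suitable $\kappa$, it also holds for any fixed number of times with a bounded joint density.

## 3 The Neural Jump ODE Model

Let $n_t$ count the observations up to time $t$. Let $O_t$ contain, for each input coordinate, its last observed value and the number of its observations so far. We use the model
$$H_0=0,\qquad dH_t=f_{\theta_1}(H_{t-},t)\,dt+\big(\rho_{\theta_2}(H_{t-},t,O_t)-H_{t-}\big)\,dn_t,\qquad G^\theta_t=g_{\theta_3}(H_t).$$
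The three maps are ReLU networks. The outputs of $f_{\theta_1}$ and $\rho_{\theta_2}$ are projected onto a ball whose radius is one of the weights. The first level of the signature used by Heiss et al. (2024, Section 3) contains $O_t$, so this is a special case of their IO NJODE. Our readouts take values in $[-1,1]$, and we regard $G^\theta$ as a predictor.

### 3.1 Objective Functions

The input-output objective of Heiss et al. (2024) is
$$\Psi(G)=\mathbb E\Big[\frac1n\sum_{i=1}^n\big(|V_{t_i}-G(z_i)|^2+|V_{t_i}-G(z_i^-)|^2\big)\Big],$$
where the integrand is $0$ if $n=0$. Let $\hat L_N(\theta)$ be its empirical version for $G=G^\theta$. Conditioning on the observation framework shows that the excess loss, or *risk*, is
$$\mathcal R(G):=\Psi(G)-\Psi(v)=\mathbb E\Big[\frac1n\sum_{i=1}^n\big(|G-v|^2(z_i)+|G-v|^2(z_i^-)\big)\Big].\tag{1}$$
By the Cauchy–Schwarz inequality, their pseudo-metrics satisfy $d_k(G,v)\le(2\,\mathbb E[n]\,\mathcal R(G))^{1/2}/\mathbb P(n\ge k)$.

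## 4 Convergence Rates

We first bound the approximation error, then the error from training on $N$ paths, and finally show that the resulting exponent is optimal.

In Sections 4.1 and 4.2, $C$ denotes constants depending only on $d$ and $\kappa$. For an integer $J\ge C$, put
$$r=2^J,\qquad K=\big\lceil J/\sqrt{\log J}\big\rceil,\qquad \varepsilon=(K/J)^{1/3}.$$
We write $A\lesssim B$ for $A\le r^{C\varepsilon}B$. Note that $\varepsilon\to0$ as $J\to\infty$, and that
$$J^C,\quad e^{CJ^{2/3}},\quad (C/\varepsilon)^{CK},\quad e^{CK/\varepsilon^2}\ \lesssim\ 1.\tag{2}$$

### 4.1 Approximation of the Conditional Expectation

In this subsection, schedules have $k\le K$ observations and masks of size at most $d_*$. Let $d\xi$ be Lebesgue measure in the ordered times and counting measure in $k$ and the masks. Define
$$\mathfrak m(ds,d\xi)=\big(\mathbf 1_{\{s>t_k\}}\,ds+\mathbf 1_{\{k\ge1\}}\,\delta_{t_k}(ds)\big)\,d\xi .$$
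The ordered simplex has volume $1/k!$. Hence $\mathfrak m(s\in I)\le C|I|$ for every interval $I$.

We begin by removing the path-dependent drift.

**Lemma 4.1.** *Under Assumption 1 there are a measure $\mathbb Q\sim\mathbb P$, a random vector $a\in\mathbb Z^d$, and a $\mathbb Q$-Brownian motion $B$ independent of $(a,\Sigma)$ under $\mathbb Q$, such that $U_t=at+\Sigma^{1/2}B_t$. Let $\Lambda=d\mathbb P/d\mathbb Q$, and let $\Lambda'$ be $\Lambda$ clipped to $[e^{-J^{2/3}},e^{J^{2/3}}]$. Then*
$$\mathbb Q(|a|>J^2)\le1/r,\qquad \mathbb E_{\mathbb Q}|\Lambda-\Lambda'|\le1/r.$$

*Proof.* Round $\mu$ coordinate-wise to obtain $a$, and put $u_t=\Sigma^{-1/2}(b_t+\mu-a)$. Then $\int_0^1|u_t|^2dt\le C$. Girsanov's theorem gives a measure $\mathbb Q$, equal to $\mathbb P$ on $\mathcal F_0$, under which $B=W+\int u\,dt$ is an $\mathbb F$-Brownian motion. The first bound follows from Markov's inequality. Moreover,
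$$\log\Lambda=\int u\cdot dW+\tfrac12\int|u|^2dt=\int u\cdot dB-\tfrac12\int|u|^2dt.$$
By the exponential martingale inequality, the event $|\log\Lambda|>J^{2/3}$ has probability at most $Ce^{-J^{4/3}/C}$ under both measures. The sum of these two probabilities bounds $\mathbb E_{\mathbb Q}|\Lambda-\Lambda'|$. ∎

Dyadic intervals are half-open subintervals of $[0,1)$. A *tree* $\mathcal T$ is a finite, possibly empty, set of dyadic intervals that contains all dyadic ancestors of its members. Its *grid* consists of $0$, $1$ and the midpoints of its members. Let $U_{\mathcal T}\in\mathbb R^{d(|\mathcal T|+1)}$ collect the values of $U$ at the nonzero grid points. A schedule *hits* $\mathcal T$ if every member of $\mathcal T$ contains one of its times.

**Lemma 4.2.** *Every $\sigma(a,\Sigma,B)$-measurable $F\in L^2(\mathbb Q)$ has a decomposition $F=\sum_{\mathcal T}F_{\mathcal T}$, whose terms are orthogonal conditionally on $(a,\Sigma)$. Each $F_{\mathcal T}$ is a function of $(a,\Sigma,U_{\mathcal T})$. If $\xi$ does not hit $\mathcal T$, then $\mathbb E_{\mathbb Q}[F_{\mathcal T}\mid a,\Sigma,U_\xi]=0$.*

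*Proof.* For a dyadic interval $I=[s,t)$, let $Z_I=|I|^{-1/2}(2B_{(s+t)/2}-B_s-B_t)$. By the Lévy–Ciesielski construction, $B_1$ and the $Z_I$ are independent standard Gaussian vectors. Furthermore, $B_t$ is a function of $B_1$ and those $Z_I$ with $t\in I$. For a finite set $S$ of dyadic intervals, put
$$F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E_{\mathbb Q}\big[F\mid a,\Sigma,B_1,(Z_I)_{I\in S'}\big].$$
Integrating $F_S$ over any $Z_I$ with $I\in S$ gives zero. Hence the $F_S$ are conditionally orthogonal, and they sum to $F$ by martingale convergence.

Let $F_{\mathcal T}$ be the sum of the $F_S$ for which $\mathcal T$ is the smallest tree containing $S$. It is a function of $(a,\Sigma,U_{\mathcal T})$. If a member of $\mathcal T$ contains no observation time, then each such $S$ has a member $I$ containing none. Since $U_\xi$ does not depend on this $Z_I$, the last claim follows. ∎

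We measure how close a schedule comes to the grid by
$$w(\xi,\mathcal T)=\prod_{i=1}^k\frac2{\operatorname{dist}(t_i,\operatorname{grid}\mathcal T)}.$$
A tree hit by $\xi$ is *good* for $\xi$ if $w(\xi,\mathcal T)\le r$, and *bad* otherwise. Part (ii) of the next lemma is where the randomness of the observation times enters.

**Lemma 4.3.**

*(i) Each schedule has $\lesssim1$ good trees, and each of them has at most $J$ members.*

*(ii) For every tree, $\mathfrak m\{(s,\xi):\mathcal T\text{ is bad for }\xi\}\lesssim1/r$.*

*(iii) If $\mathcal T$ is good for $\xi$, then under $\mathbb Q$ and given $(a,\Sigma)$,*
$$\frac{\det\operatorname{Cov}(U_\xi)}{\det\operatorname{Cov}(U_\xi\mid U_{\mathcal T})}\lesssim r^{d_*}.$$

*Proof.* (i) Let $j_i$ be the number of members of $\mathcal T$ containing $t_i$. These numbers determine a tree hit by $\xi$. The gap of the grid containing $t_i$ has length $2^{-j_i}$. For a good tree this gives $|\mathcal T|\le\sum_ij_i\le J$. The number of such sequences is at most
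$$2^{\varepsilon J}\sum_{j_1,\dots,j_k\ge0}2^{-\varepsilon(j_1+\dots+j_k)}\le r^\varepsilon(2/\varepsilon)^K\lesssim1.$$

(ii) We may assume that some schedule hits $\mathcal T$. Then $\mathcal T$ has at most $K$ members of each length, so its grid has at most $2K$ gaps of each length. Therefore
$$\int_0^1\Big(\frac2{\operatorname{dist}(t,\operatorname{grid}\mathcal T)}\Big)^{1-\varepsilon}dt\le\sum_{j\ge0}2K\,\frac{4\cdot2^{-j\varepsilon}}{\varepsilon}\le\frac{16K}{\varepsilon^2}.$$
Markov's inequality and (2) give
$$\mathfrak m(w>r)\le2r^{\varepsilon-1}\sum_{k\ge0}\frac1{k!}\Big(\frac{2^d\cdot16K}{\varepsilon^2}\Big)^k\lesssim\frac1r.$$

(iii) Both covariances are linear and monotone in $\Sigma$. At the cost of a factor $\kappa^{2dK}\lesssim1$, we may take $\Sigma=\mathrm{Id}$. The coordinates are then independent, and both determinants are products of successive conditional variances.

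Consider one coordinate observed at $t_i$. Let $\Delta$ be the time since its previous observation, or since $0$, and let $D_i=\operatorname{dist}(t_i,\operatorname{grid}\mathcal T)$. Its variance given the previous observations is $\Delta$. Given the grid values as well, it is a Brownian bridge variance, and is at least $\min(\Delta,D_i)/2\ge\Delta D_i/2$. The ratio of the determinants is thus at most $\prod_i(2/D_i)^{|M_i|}\le r^{d_*}$. ∎

Let $q(z)>0$ be the $\mathbb Q$-density of $U_\xi$ at $x$. Define
$$TF(z)=\mathbb E_{\mathbb Q}[F\mid U_\xi=x],\qquad\|\varphi\|^2=\iint\varphi^2q\,dx\,d\mathfrak m .$$
The following proposition shows that $TF$ lies close to a space of low dimension, whatever $F$ is.

**Proposition 4.4.** *For each dyadic interval $I$ there is a linear space $\mathcal U_I$ of measurable functions of the query, vanishing for $s\notin I$ and depending only on $(I,r,d,d_*,\kappa)$, with*
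$$\dim\mathcal U_I\lesssim|I|\,r^{1+d_*/2}.$$
*For every $\mathbb Q$ as in Lemma 4.1 and every bounded random variable $F$, some $f\in\mathcal U_I$ satisfies*
$$\big\|\mathbf 1_I(s)\,TF-f/q\big\|^2\lesssim r^{-1}\big(\mathbb E_{\mathbb Q}F^2+|I|\,\|F\|_\infty^2\big).$$

*Proof.* Replacing $F$ by $\mathbb E_{\mathbb Q}[F\mid a,\Sigma,B]$, we may apply Lemma 4.2.

**Step 1: Localizing the parameters.** Put $\delta=1/(2d\kappa J)$ and $d'=d(d+1)/2$. Partition the possible values of $(a,\Sigma)$ with $|a|\le J^2$ into at most $J^C$ cells $c$. On each cell, $a$ is constant and the entries of $\Sigma$ are within $\delta$ of those of an admissible matrix $\Sigma_c$. Let $\mathbb D_c\subset\mathbb C^{d'}$ be the polydisc of complex symmetric matrices with entries within $2\delta$ of those of $\Sigma_c$. We equip it with normalized Lebesgue measure.

Fix a cell, a schedule $\xi$ and a good tree $\mathcal T$. Given $(a,\Sigma)$, let $p_\Sigma(x)$, $p_\Sigma(y)$ and $p_\Sigma(x\mid y)$ be the Gaussian densities of $U_\xi$, of $U_{\mathcal T}$, and of $U_\xi$ given $U_{\mathcal T}=y$. Their covariances are linear in $\Sigma$. Their means do not depend on $\Sigma$; the conditional mean is the linear interpolation of $y$. Their dimensions are at most $2dJ$.

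Write $p_c=p_{\Sigma_c}$ and $p_+=p_{\Sigma_c/(1-4/J)}$. Let $E_c\subset\mathbb R^{|\xi|}$ be the ellipsoid on which the squared Mahalanobis distance from the mean of $p_c(x)$ is at most $16J$. By Lemma A.1, the densities and their square roots extend holomorphically to $\zeta\in\mathbb D_c$, with
$$|p_\zeta(y)|\le Cp_+(y),\qquad|p_\zeta(x\mid y)|\le Cp_+(x\mid y).\tag{3}$$
The same lemma gives
$$p_+(x)\le Cp_c(x),\qquad p_c(x)\le Cp_\Sigma(x)\qquad\text{for }x\in E_c,\ (a,\Sigma)\in c.\tag{4}$$

Given $(a,\Sigma)\in c$, the squared Mahalanobis distance of $U_\xi$ is at most twice a $\chi^2_{|\xi|}$ variable. So $U_\xi\notin E_c$ has conditional probability at most $2^{dK/2}e^{-2J}\le1/r$. The event
$$\Omega_\xi=\bigcup_c\{(a,\Sigma)\in c,\ U_\xi\in E_c\}$$
therefore satisfies $\mathbb Q(\Omega_\xi)\ge1-2/r$.

**Step 2: Constructing the space.** Let $A_c$ be the integral operator with kernel
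$$k_c(z;\mathcal T,y,\zeta)=\mathbf 1_{\{s\in I,\ \mathcal T\text{ good for }\xi,\ x\in E_c\}}\ \frac{\operatorname{Re}\big[p_\zeta(x\mid y)\,p_\zeta(y)^{1/2}\big]}{p_c(x)^{1/2}}.$$
It maps $\bigoplus_{\mathcal T}L^2(dy\,d\zeta)$ to $L^2(dx\,d\mathfrak m)$. For fixed $s,\xi,\zeta$ and a good tree, (3) and (4) give
$$\iint k_c^2\,dy\,dx\le C\sup_{x,y}p_+(x\mid y)\int_{E_c}\frac{p_+(x)}{p_c(x)}\,dx\le C\sup_{x,y}p_+(x\mid y)\,\operatorname{Vol}(E_c).$$

A ball of radius $\sqrt{16J}$ in $\mathbb R^{|\xi|}$ has volume at most $e^{16\varepsilon J}\int e^{-\varepsilon|x|^2}dx\lesssim1$. With covariances computed at $\Sigma_c$, we thus have
$$\operatorname{Vol}(E_c)\lesssim\det\operatorname{Cov}(U_\xi)^{1/2},\qquad\sup_{x,y}p_+(x\mid y)\le\det\operatorname{Cov}(U_\xi\mid U_{\mathcal T})^{-1/2}.$$
By Lemma 4.3(iii), the product is $\lesssim r^{d_*/2}$. We sum over good trees using Lemma 4.3(i), and integrate over $\zeta$ and $\mathfrak m$. This bounds the Hilbert–Schmidt norm:
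$$\|A_c\|_{\mathrm{HS}}^2\lesssim|I|\,r^{d_*/2}.$$

Let $\mathcal V_c$ be the span of the left singular functions of $A_c$ with singular value greater than $r^{-1/2}$. Then $\dim\mathcal V_c\le r\|A_c\|_{\mathrm{HS}}^2$. These functions lie in the range of $A_c$, so they can be chosen to vanish unless $s\in I$ and $x\in E_c$. The space
$$\mathcal U_I=\sum_cp_c(x)^{1/2}\,\mathcal V_c$$
has the stated dimension and does not depend on $\mathbb Q$.

**Step 3: Discarding tails and bad trees.** The event $\Omega_\xi$ is determined by $(a,\Sigma,U_\xi)$. By Lemma 4.2,
$$TF=T(\mathbf 1_{\Omega\setminus\Omega_\xi}F)+T\Big(\mathbf 1_{\Omega_\xi}\sum_{\mathcal T\text{ bad}}F_{\mathcal T}\Big)+T\Big(\mathbf 1_{\Omega_\xi}\sum_{\mathcal T\text{ good}}F_{\mathcal T}\Big).\tag{5}$$
On $\{s\in I\}$, the first term has squared norm at most $C|I|\,\|F\|_\infty^2/r$. By Jensen's inequality, orthogonality and Lemma 4.3(ii), the second has squared norm at most
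$$\sum_{\mathcal T}\mathbb E_{\mathbb Q}[F_{\mathcal T}^2]\ \mathfrak m(\mathcal T\text{ is bad})\lesssim r^{-1}\,\mathbb E_{\mathbb Q}F^2 .$$

**Step 4: Approximating the good trees.** Let $\nu$ be the law of $(a,\Sigma)$. For $(a,\Sigma)\in c$, let $\chi_\Sigma$ be $4^{d'}$ times the indicator of the polydisc of radius $\delta$ around $\Sigma$. This is a probability density on $\mathbb D_c$, with $\int\chi_\Sigma^2=4^{d'}$. By the mean value property, integrating a holomorphic function against $\chi_\Sigma$ evaluates it at $\Sigma$. Put
$$h_c(\mathcal T,y,\zeta)=\int_cF_{\mathcal T}(a,\Sigma,y)\,p_\Sigma(y)^{1/2}\chi_\Sigma(\zeta)\,d\nu .$$
For $s\in I$ it follows that
$$p_c(x)^{1/2}A_ch_c(z)=\mathbf 1_{E_c}(x)\sum_{\mathcal T\text{ good}}\int_c\int F_{\mathcal T}(a,\Sigma,y)\,p_\Sigma(x\mid y)\,p_\Sigma(y)\,dy\,d\nu .$$
By Bayes' formula, the last term of (5) equals $q^{-1}\sum_cp_c^{1/2}A_ch_c$ on $\{s\in I\}$.

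The Cauchy–Schwarz inequality and orthogonality give $\|h_c\|_{L^2}^2\le4^{d'}\nu(c)\,\mathbb E_{\mathbb Q}F^2$. Let $g_c$ be the projection of $A_ch_c$ onto $\mathcal V_c$. Then $\|A_ch_c-g_c\|_{L^2}^2\le\|h_c\|_{L^2}^2/r$. By (4), $q\ge\nu(c)p_c/C$ on $E_c$. For $\nu(c)>0$ we conclude that
$$\big\|p_c^{1/2}(A_ch_c-g_c)/q\big\|^2\le\frac C{\nu(c)}\,\|A_ch_c-g_c\|_{L^2}^2\le\frac Cr\,\mathbb E_{\mathbb Q}F^2.$$
Cells with $\nu(c)=0$ have $h_c=0$. Since there are at most $J^C$ cells, $f=\sum_cp_c^{1/2}g_c$ has the required property. ∎

We write $[f/g]$ for $f/g$ clipped to $[-1,1]$ where $g>0$, and for $0$ elsewhere. We can now state the first main result.

**Theorem 4.5.** *There are a linear space $\mathcal U_r$ of measurable functions of the query and a finite set $\Theta_r$ of IO NJODE weights, both depending only on $(r,d,d_*,\kappa)$, with*
$$\dim\mathcal U_r\lesssim r^{1+d_*/2},\qquad\log|\Theta_r|\lesssim r^{1+d_*/2}.$$
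*Whenever Assumptions 1 to 4 hold,*
$$\inf_{f,g\in\mathcal U_r}\mathcal R([f/g])\lesssim r^{-2\beta},\qquad\min_{\theta\in\Theta_r}\mathcal R(G^\theta)\lesssim r^{-2\beta}.$$
*The elements of $\Theta_r$ differ only in one linear layer of the readout, which has $2\dim\mathcal U_r$ weights.*

*Proof.* **Step 1: Reduction to $\mathbb Q$.** Assumption 4 gives $\mathbb P(n>K)\le\sum_{k>K}(2^d\kappa)^k/k!\le1/r$. On $\{i\le n\le K\}$, the density of $\xi_i$ with respect to $d\xi$ is at most
$$\sum_{k=i}^K\kappa^k\frac{2^{d(k-i)}}{(k-i)!}\le C\kappa^K\lesssim1.$$
For the query $z_i^-$ we also sum over the mask $M_i$. By (1), every predictor satisfies
$$\mathcal R(G)\lesssim\frac1r+\int\mathbb E\,|G-v|^2(s,\xi,U_\xi)\,d\mathfrak m .$$

Bayes' formula gives $v=T(\Lambda V_s)/T\Lambda$. Put $v'=T(\Lambda'V_s)/T\Lambda'$, which takes values in $[-1,1]$. Then
$$(v-v')\,T\Lambda=T\big((\Lambda-\Lambda')V_s\big)-v'\,T(\Lambda-\Lambda').$$
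For fixed $(s,\xi)$, Lemma 4.1 implies $\mathbb E|v-v'|\le2/r$. It also implies $\mathbb E|G-v'|^2\le e^{J^{2/3}}\mathbb E_{\mathbb Q}|G-v'|^2+4/r$. Therefore
$$\mathcal R(G)\lesssim\|G-v'\|^2+1/r.\tag{6}$$

**Step 2: Numerator and denominator.** Let $\mathcal U_r$ be the sum of the spaces $\mathcal U_I$ with $|I|\ge1/r$. Its dimension is $\lesssim(J+1)r^{1+d_*/2}\lesssim r^{1+d_*/2}$. Proposition 4.4 with $I=[0,1)$ gives $g\in\mathcal U_r$ with $\|T\Lambda'-g/q\|^2\lesssim1/r$.

Let $V^j_s$ be the time average of $V$ over the dyadic interval of length $2^{-j}$ containing $s$, and put $V^{-1}=0$. Assumption 2 and Jensen's inequality give $\int\mathbb E|V_s-V^j_s|^2ds\le2\kappa2^{-2\beta j}$. With Lemma 4.1, we obtain for $0\le j\le J$
$$\int_0^1\mathbb E_{\mathbb Q}|\Lambda'(V_s-V_s^j)|^2ds\lesssim2^{-2\beta j}+1/r\lesssim2^{-2\beta j}.\tag{7}$$
In particular, $\|T(\Lambda'(V_s-V^J_s))\|^2\lesssim r^{-2\beta}$, because the $s$-marginal of $\mathfrak m$ has a bounded density.

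On a dyadic interval $I$ of length $2^{-j}$, the variable $F_I=\Lambda'(V^j_s-V^{j-1}_s)$ does not depend on $s$. We have $\|F_I\|_\infty\lesssim1$, and (7) gives $\sum_{|I|=2^{-j}}\mathbb E_{\mathbb Q}F_I^2\lesssim2^{j(1-2\beta)}$. Apply Proposition 4.4 to each $F_I$. The errors at level $j$ have disjoint supports, so their sum has squared norm
$$\lesssim r^{-1}\big(2^{j(1-2\beta)}+1\big)\lesssim r^{-2\beta}.$$
Summing over the $J+1$ levels gives $f\in\mathcal U_r$ with $\|T(\Lambda'V_s)-f/q\|^2\lesssim r^{-2\beta}$.

**Step 3: The quotient.** For real numbers $x,y,x_0,y_0$ with $|x_0|\le y_0$ and $y_0>0$,
$$\big|[x/y]-x_0/y_0\big|\le\frac4{y_0}\big(|x-x_0|+|y-y_0|\big).$$
Indeed, the left side is at most $2$, which settles the case $|y-y_0|\ge y_0/2$. Otherwise $y\ge y_0/2$, and we use $x/y-x_0/y_0=\big((x-x_0)-(x_0/y_0)(y-y_0)\big)/y$.

We apply this with $x=f/q$ and $y=g/q$, so that the unknown density $q$ cancels. Since $T\Lambda'\ge e^{-J^{2/3}}$, we get
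$$\|[f/g]-v'\|^2\lesssim r^{-2\beta}.\tag{8}$$
Together with (6), this proves the first risk bound.

**Step 4: A finite net.** Let $p_{a,\Sigma}(x)$ be the $\mathbb Q$-density of $U_\xi$ given $(a,\Sigma)$. Let $\mathbb M$ be the probability measure on queries proportional to $\sum_{|a|\le J^2}p_{a,\kappa\mathrm{Id}}(x)\,dx\,d\mathfrak m$. It does not depend on the unknown law. Since $p_{a,\Sigma}\le\kappa^{dK}p_{a,\kappa\mathrm{Id}}$, all predictors satisfy
$$\|G-G'\|^2\lesssim\|G-G'\|_{L^1(\mathbb M)}+1/r.\tag{9}$$

Put $D=\dim\mathcal U_r$. The subgraph $\{(z,u):u<[f/g](z)\}$ is a fixed Boolean combination of $\{g>0\}$, $\{f-ug>0\}$ and sets not depending on $f,g$. The first two are positivity sets of linear spaces of dimension at most $2D$. By Sauer's lemma, the subgraphs have VC dimension at most $CD$.

A class bounded by $1$ with this property has, for every probability measure and $0<\eta\le1/2$, an $L^1$-net of radius $\eta$ and log-cardinality at most $CD\log(1/\eta)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Take such a net of quotients for $\mathbb M$ and $\eta=1/r$.

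**Step 5: Realization by an IO NJODE.** Let $H$ consist of a clock and $K$ registers $R_1,\dots,R_K$. Take $f_{\theta_1}=(1,0,\dots,0)$ and the linear jump map
$$\rho_{\theta_2}(H,t,O)=\big(t,(t,O),R_1,\dots,R_{K-1}\big).$$
Without output bounds, $H$ determines every query with at most $K$ observations. The masks are the differences of the stored counts. A basis $\varphi=(\varphi_1,\dots,\varphi_D)$ of $\mathcal U_r$ is therefore a measurable function of $H$. Each element of the net is $[\cdot/\cdot]$ applied to $A\varphi$, for a matrix $A\in\mathbb R^{2\times D}$.

ReLU networks are uniformly dense in the continuous functions on compact sets (Leshno et al., 1993). By Lusin's theorem, they approximate every Borel function in probability. First choose a network $\psi:\mathbb R^2\to[-1,1]$ such that $\psi(A\varphi)$ is within $1/r$ of the corresponding quotient in $L^1(\mathbb M)$, for each of the finitely many $A$. Since $\psi$ is bounded and continuous, we can then choose a network $\tilde\varphi$ such that every $\psi(A\tilde\varphi(H))$ is within $1/r$ of $\psi(A\varphi)$. Finally, choose the output bounds so large that they are active with $\mathbb M$-probability at most $1/r$.

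The readouts $\psi\circ A\circ\tilde\varphi$ define $\Theta_r$. The second risk bound follows from (6), (8) and (9). ∎

### 4.2 Convergence of the Empirical Minimizer

**Theorem 4.6.** *Let $r$ be the smallest power of two with $r\ge N^{2/(4\beta+d_*+2)}$, and let $\hat\theta_N$ minimize $\hat L_N$ over $\Theta_r$, with ties broken in a fixed order. Under Assumptions 1 to 4, for $N\ge C$,*
$$\mathbb E\,\mathcal R(G^{\hat\theta_N})\le N^{-\frac{4\beta}{4\beta+d_*+2}+C(\log\log N)^{-1/6}}.$$
*In particular, the choice $\beta=1/2$ gives the rate $N^{-2/(d_*+4)+o(1)}$ uniformly over all outputs that are bounded by $1$ and constant in time.*

*Proof.* We use the standard argument for least squares over a finite class. Let $X_\theta$ be the loss of $G^\theta$ minus the loss of $v$ on one path, and let $\bar X_\theta$ be its average over the training paths. Write $\mathcal R_\theta=\mathcal R(G^\theta)$. Then $|X_\theta|\le8$ and $\mathbb EX_\theta=\mathcal R_\theta$. Each difference of squared errors is at most $4|G^\theta-v|$ in absolute value, so $\mathbb EX_\theta^2\le32\mathcal R_\theta$.

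From $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-X_\theta/64}\le e^{-\mathcal R_\theta/128}$. Hence $\mathbb E\exp\big(\tfrac N{64}(\tfrac12\mathcal R_\theta-\bar X_\theta)\big)\le1$. Summing over $\theta$ and applying Jensen's inequality gives
$$\mathbb E\max_{\theta\in\Theta_r}\big(\tfrac12\mathcal R_\theta-\bar X_\theta\big)\le\frac{64\log|\Theta_r|}N .$$
Since $\hat\theta_N$ minimizes $\bar X_\theta$, Theorem 4.5 yields
$$\mathbb E\,\mathcal R_{\hat\theta_N}\le2\min_{\theta\in\Theta_r}\mathcal R_\theta+\frac{128\log|\Theta_r|}N\lesssim r^{-2\beta}+\frac{r^{1+d_*/2}}N .$$
The choice of $r$ balances the two terms, and $\varepsilon\le C(\log\log N)^{-1/6}$. ∎

A *Poisson framework* has Poisson times of rate $\lambda\in(0,\kappa]$ and i.i.d. masks, independent of each other and of $(U,V)$. The masks have size at most $d_*$ and equal $\{1,\dots,d_*\}$ with positive probability.

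For such a framework the rate also holds between observations. Let $G_s$ and $\hat V_s$ be the values of $G$ and $v$ at the query available at time $s$. The Mecke formula applied to (1) gives $\mathcal R(G)\ge\lambda\int_0^1\mathbb E\big[|G_s-\hat V_s|^2/(n+1)\big]ds$. Consequently,
$$\mathbb E\int_0^1|G_s-\hat V_s|^2ds\le\lambda^{-1}(1+\log N)\,\mathcal R(G)+4\,\mathbb P(n>\log N),$$
and the last term decays faster than any power of $N$.

### 4.3 Optimality of the Exponent

In this subsection, constants may also depend on $\beta$ and on the observation framework.

**Theorem 4.7.** *Fix a Poisson framework. For $N\ge C$, every estimator $\hat G$ based on $N$ training paths satisfies*
$$\sup_{\mathcal P_\beta}\mathbb E\,\mathcal R(\hat G)\ge C^{-1}(N\log N)^{-\frac{4\beta}{4\beta+d_*+2}},\tag{10}$$
*even if the supremum is restricted to adapted continuous outputs. If it is restricted to outputs that are constant in time with values $\pm1$, then*
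$$\sup\mathbb E\,\mathcal R(\hat G)\ge C^{-1}N^{-\frac2{d_*+4}}(\log N)^{-2}.\tag{11}$$
*Both bounds hold when $U$ is known to be a standard Brownian motion.*

*Proof.* **Step 1: Common setup.** Let $U=W$, and let $W^*$ consist of its first $d_*$ coordinates. Restrict predictors to the queries with one observation, made at time $s=t$ with mask $\{1,\dots,d_*\}$. They then become elements of the Hilbert space $\mathcal H$ with norm $\|u\|_{\mathcal H}^2=\int_0^1\mathbb E\,u(t,W^*_t)^2dt$. The event $n=1$ in (1) gives $\mathcal R(G)\ge C^{-1}\|G-v\|_{\mathcal H}^2$.

Let $h\le1/2$ be a power of two. A *box* $\ell=(I,Q)$ consists of a dyadic interval $I\subseteq[1/2,1)$ of length $h^2$ and a dyadic cube $Q\subseteq[0,1)^{d_*}$ of side $h$. There are $h^{-d_*-2}/2$ boxes. We attach a sign $\omega_\ell$ to each box and apply Lemma B.1.

**Step 2: Proof of (10).** Let $\psi_\ell(t,x)$ be the distance to the complement of $I\times Q$, measured in the coordinates $(t/h^2,x/h)$. With a scalar Brownian motion $W'$ independent of $W$, put
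$$g_\omega=\frac{h^{2\beta}}{\sqrt{1+d}}\sum_\ell\omega_\ell\psi_\ell,\qquad V_t=\tfrac12\sin\big(W'_t+g_\omega(t,W^*_t)\big).$$
The sum is bounded by $1/2$ and is $1$-Lipschitz in the rescaled coordinates. Therefore
$$\mathbb E|g_\omega(t,W_t^*)-g_\omega(s,W_s^*)|^2\le h^{4\beta}\min\big(1,|t-s|/h^2\big)\le|t-s|^{2\beta},$$
and Assumption 2 holds. In $\mathcal H$ we have
$$v=\sum_\ell\omega_\ell u_\ell,\qquad u_\ell=\tfrac12e^{-t/2}\sin\big(h^{2\beta}\psi_\ell/\sqrt{1+d}\big).$$
The $u_\ell$ have disjoint supports, and $\|u_\ell\|_{\mathcal H}^2$ is of order $h^{4\beta+d_*+2}$.

To bound the effect of changing one sign, we reveal $W$ and all values $W'_{t_i}+g_\omega(t_i,W^*_{t_i})$. Given $W$ and the times, these values have independent Gaussian increments. The Kullback–Leibler divergence for one path is thus at most
$$Ch^{4\beta}\,\mathbb E\sum_{i=1}^n\frac{\big(\psi_\ell(t_i,W^*_{t_i})-\psi_\ell(t_{i-1},W^*_{t_{i-1}})\big)^2}{t_i-t_{i-1}}.$$
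For fixed $s<t$, we claim that
$$\mathbb E\big(\psi_\ell(t,W^*_t)-\psi_\ell(s,W^*_s)\big)^2\le Ch^{d_*}\min\big(1,(t-s)/h^2\big)\,\mathbf 1_{\{s\in I\text{ or }t\in I\}}.$$
If $t-s\ge h^2$, this holds because $W^*$ has a bounded density at times in $I$. Otherwise we may assume $s\ge1/4$. Given the increment $\Delta=W_t^*-W_s^*$, the difference vanishes unless $W^*_s\in Q\cup(Q-\Delta)$. This has probability at most $Ch^{d_*}$, and the Lipschitz bound gives the claim.

Pairs of consecutive observation times have intensity at most $\lambda^2ds\,dt$, and $t_1$ has density at most $\lambda$. The divergence for $N$ paths is therefore at most $CNh^{4\beta+d_*+2}\log(1/h)$, and it dominates the squared Hellinger distance. Take $h$ to be a sufficiently small multiple of $(N\log N)^{-1/(4\beta+d_*+2)}$, rounded down to a power of two. Lemma B.1 gives the lower bound $C^{-1}h^{4\beta}$.

**Step 3: Proof of (11).** Take $h$ within a factor $2$ of $N^{-1/(d_*+4)}$, and put $\alpha=h/\log N$. Let $s_I$ be the left endpoint of $I$. Define $Z_I$ from $W$ as in Lemma 4.2, and let $Z_I^1$ be its first coordinate. Put
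$$F_\ell=\alpha\,\mathbf 1_{\{W^*_{s_I}\in Q\}}\operatorname{sign}(Z^1_I),\qquad F_\omega=\sum_\ell\omega_\ell F_\ell .$$
Given $W$ on the grid of mesh $h^2$, the variable $F_\omega$ is a sum of at most $h^{-2}$ independent centered terms bounded by $\alpha$. Hoeffding's inequality gives $\mathbb P(|F_\omega|>1/2)\le2e^{-(\log N)^2/8}$. Let $\bar F_\omega$ be $F_\omega$ clipped to $[-1/2,1/2]$. Since $|F_\omega|\le N$, we have $\mathbb E|F_\omega-\bar F_\omega|^2\le N^{-10}$ for large $N$.

Draw $V\in\{\pm1\}$ with $\mathbb E[V\mid W]=\bar F_\omega$, and put $u_\ell(t,x)=\mathbb E[F_\ell\mid W^*_t=x]$. Then $\|v-\sum_\ell\omega_\ell u_\ell\|_{\mathcal H}\le N^{-5}$. We verify the three conditions of Lemma B.1.

First, $u_\ell$ vanishes for $t\notin I$, and the $F_\ell$ with the same $I$ have disjoint supports. Jensen's inequality gives
$$\Big\|\sum_\ell y_\ell u_\ell\Big\|_{\mathcal H}^2\le C\alpha^2h^{d_*+2}\sum_\ell y_\ell^2 .$$

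Second, let $t-s_I\in[h^2/4,h^2/2]$. Given $W^*_{s_I}$ and $W^*_t$, the variable $Z^1_I$ is normal with mean $(W^1_t-W^1_{s_I})/h$ and variance at most $1$. Let $Q'=Q+2he_1$. On the event $\{W^*_{s_I}\in Q,\ W^*_t\in Q'\}$ this mean is at least $1$, and the event has probability at least $C^{-1}h^{d_*}$. Hence
$$\mathbb E\big[u_\ell(t,W^*_t)\mathbf 1_{Q'}(W^*_t)\big]\ge C^{-1}\alpha h^{d_*}.$$
Since $\mathbb P(W_t^*\in Q')\le Ch^{d_*}$, the Cauchy–Schwarz inequality and integration over $t$ give $\|u_\ell\|_{\mathcal H}^2\ge C^{-1}\alpha^2h^{d_*+2}$.

Third, the law of the input record does not depend on $\omega$. Given this record, $V$ has mean in $[-1/2,1/2]$, and $F_\ell$ has mean zero unless an observation time lies in $I$. For $N$ paths, the squared Hellinger distance caused by changing $\omega_\ell$ is therefore at most
$$CN\big(\lambda h^2\,\mathbb EF_\ell^2+N^{-10}\big)\le C(\log N)^{-2}.$$
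For large $N$, Lemma B.1 gives the lower bound $C^{-1}\alpha^2$. ∎

## 5 Examples Satisfying the Assumptions

We first remove the restriction to bounded outputs.

**Remark 5.1.** Suppose that the bound $|V|\le1$ is replaced by $\sup_t\mathbb Ee^{|V_t|/\kappa}\le\kappa$. Then Theorem 4.6 remains true after multiplying the readouts by $R=(\log N)^2$. To see this, apply it to $V/R$ clipped to $[-1,1]$. With probability at least $1-N\,\mathbb E[n]\,\kappa e^{-R/\kappa}$, no training label is clipped, so the two empirical minimizers agree. On the remaining event the risk is at most $CR^2$. Clipping changes the conditional expectation by less than any power of $1/N$ in mean square, and the factor $R^2$ is absorbed in the exponent.

### 5.1 Parameter Filtering

Heiss et al. (2024, Section 5.1) filter a Gaussian drift from a Brownian motion. They also filter a Gaussian drift and a uniformly distributed volatility from a geometric Brownian motion $X$. In the second case we take $U=\log(X/X_0)$. Both examples satisfy Assumption 1 with $b=0$, and Remark 5.1 gives the rate $N^{-2/5+o(1)}$.

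More generally, let $b_t=b(t,\vartheta,U_{[0,t]})$ for a bounded measurable function $b$ and a random parameter $\vartheta$ in any measurable space. The posterior mean of every bounded measurable function of $\vartheta$ is learned at rate $N^{-2/(d_*+4)+o(1)}$.

### 5.2 Nonlinear Stochastic Filtering

Let $dU_t=h(t,X_t,U_{[0,t]})\,dt+dW_t$, with $h$ bounded and measurable. Let $X$ be an Itô process with bounded coefficients, possibly path-dependent and correlated with $W$. For a bounded Lipschitz function $\varphi$, the output $V_t=\varphi(X_t)$ has $\beta=1/2$. The rate is $N^{-2/(d_*+4)+o(1)}$, whatever the dimension of $X$.

In the Brownian filtering example of Heiss et al. (2024, Section 5.2), the input and the output are correlated Brownian motions. It is covered by Remark 5.1.

### 5.3 Online Classification

Let $V_t$ indicate whether a finite-state process is in a given state. The integral in Assumption 2 is at most $h$ times the expected number of switches. If this number is finite, then $\beta=1/2$, without any Markov property.

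For the label $V_t=\mathbf 1_{\{W_t\ge x\}}$ of a scalar Brownian motion, we have $\mathbb E|V_{t+h}-V_t|^2\le C\sqrt{h/t}$. Thus $\beta=1/4$, and the guaranteed rate is $N^{-1/4+o(1)}$.

## 6 Implications of the Choice of Observation Times

The density condition in Assumption 4 cannot be dropped.

**Proposition 6.1.** *Let Assumption 3 hold. Suppose that the first input coordinate is observed at a deterministic time $t^*\in(0,1]$ with positive probability, and put*
$$p=\mathbb E\Big[\frac1n\sum_{i=1}^n\mathbf 1_{\{t_i=t^*,\ 1\in M_i\}}\Big]>0.$$
*For every $N$ and every estimator $\hat G$, there is a time-constant output $V\in\{\pm1\}$ such that, with $U=W$, we have $\mathbb E\,\mathcal R(\hat G)\ge p/2$.*

*Proof.* Partition $\mathbb R$ into $D=4N$ intervals of equal probability under the law of $W^1_{t^*}$. Let $V=\omega_\ell$ if $W^1_{t^*}$ lies in the $\ell$-th interval. Restrict the norm in (1) to the queries $z_i$ with $t_i=t^*$ and $1\in M_i$. There $v=\sum_\ell\omega_\ell u_\ell$, where the $u_\ell$ are orthogonal indicators with squared norm $p/D$. Changing one sign alters the training data with probability at most $N/D$. The squared Hellinger distance is thus at most $2N/D=1/2$, and Lemma B.1 applies. ∎

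A fixed schedule, such as quarterly reporting, therefore admits no uniform guarantee over this class. Shifting its dates by independent amounts with bounded densities restores a polynomial rate. Shifting the coordinates separately raises the guaranteed exponent for $\beta=1/2$ from $2/(d+4)$ to $2/5$. The size of the shifts affects the constants but not the exponent. These comparisons concern the cost of learning the optimal prediction for a given schedule, and that prediction itself changes with the schedule.

## 7 Conclusion

With random observation times, conditional expectations can be learned at a polynomial rate even when the drift and the target are merely measurable. We determined the minimax exponent and showed that an IO NJODE with one trained layer attains it. The exponent depends only on the time regularity of the output and on the number of simultaneously observed coordinates.

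The results have three limitations. The upper and lower bounds differ by a subpolynomial factor, whose exponent decays slowly in our proof. The size of the fixed feature network and the cost of minimizing the loss are not bounded. Finally, the covariance of the input is random but constant in time, so general stochastic volatility and the Cox–Ingersoll–Ross examples of Heiss et al. (2024) are not covered.

## References

Andersson, W., Heiss, J., Krach, F., Teichmann, J. (2024). Extending path-dependent NJ-ODEs to noisy observations and a dependent observation framework. *Transactions on Machine Learning Research*.

Bertin, K., Klutchnikoff, N. (2019). Adaptive regression with Brownian path covariate. arXiv:1907.11284.

Bishop, A. N., Bonilla, E. V. (2023). Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*. arXiv:2211.00335.

Davie, A. M. (2007). Uniqueness of solutions of stochastic differential equations. *International Mathematics Research Notices*.

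Delaigle, A., Meister, A. (2019). Nonparametric density estimation for intentionally corrupted functional data. arXiv:1912.07879.

Denis, C., Dion-Blanc, C., Ella Mintsa, E., Tran, V.-C. (2022). Nonparametric plug-in classifier for multiclass classification of S.D.E. paths. arXiv:2212.10259.

Efron, B., Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Galicza, P., Pete, G. (2020). Sparse reconstruction in spin systems I: iid spins. arXiv:2010.10483.

Györfi, L., Kohler, M., Krzyżak, A., Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Heiss, J., Krach, F., Schmidt, T., Tambe-Ndonfack, F. B. (2024). Nonparametric filtering, estimation and classification using Neural Jump ODEs. arXiv:2412.03271.

Herrera, C., Krach, F., Teichmann, J. (2021). Neural jump ordinary differential equations: Consistent continuous-time prediction and filtering. *ICLR*.

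Horvath, B., Kratsios, A., Limmer, Y., Yang, X. (2023). Transformers can solve non-linear and non-Markovian filtering problems in continuous time for conditionally Gaussian signals. arXiv:2310.19603.

Horvath, B., Su, W., Su, W., Wang, B., Zhang, R. (2026). How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865.

Kallianpur, G., Striebel, C. (1968). Estimation of stochastic systems: Arbitrary system process with additive white noise observation errors. *Annals of Mathematical Statistics* 39, 785–801.

Krach, F., Löthgren, O., Teichmann, J. (2026). Operator Neural Jump ODEs: $L^2$-optimal prediction in function spaces. arXiv:2607.23110.

Krach, F., Nübel, M., Teichmann, J. (2022). Optimal estimation of generic dynamics by path-dependent neural jump ODEs. arXiv:2206.14284.

Leshno, M., Lin, V. Y., Pinkus, A., Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

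Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli* 22, 1729–1744.

Schramm, O., Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics* 171, 619–672.

Shapiro, H. S., Silverman, R. A. (1960). Alias-free sampling of random noise. *Journal of the Society for Industrial and Applied Mathematics* 8, 225–248.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix

### A Gaussian Densities with Complex Covariance

We use the notation of Step 1 in the proof of Proposition 4.4.

**Lemma A.1.** *Let $\Gamma$ be a linear map from symmetric $d\times d$ matrices to symmetric $m\times m$ matrices that preserves positive definiteness, where $m\le2dJ$. Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Gamma\Sigma)$, and put $\phi_+=\phi_{\Sigma_c/(1-4/J)}$. Then $\log\phi_\Sigma(x)$ extends holomorphically to $\zeta\in\mathbb D_c$, and $|\phi_\zeta|\le C\phi_+$. On the set $\{x^\top(\Gamma\Sigma_c)^{-1}x\le16J\}$, both $|\phi_\zeta|$ and $\phi_+$ are within a factor $C$ of $\phi_{\Sigma_c}$.*

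*Proof.* After a linear change of variables, $\Gamma\Sigma_c=\mathrm{Id}$. The real and imaginary parts of $\zeta-\Sigma_c$ have operator norm at most $2d\delta=1/(\kappa J)$, so they lie between $-\Sigma_c/J$ and $\Sigma_c/J$. Since $\Gamma$ is monotone, $\Gamma\zeta=\mathrm{Id}+E$ with $\|E\|_{\mathrm{op}}\le2/J$.

The power series of $\log(\mathrm{Id}+E)$ and $(\mathrm{Id}+E)^{-1}$ define the extension. They give
$$|\operatorname{tr}\log(\mathrm{Id}+E)|\le4m/J\le8d,\qquad\|(\mathrm{Id}+E)^{-1}-\mathrm{Id}\|_{\mathrm{op}}\le4/J.$$
Hence $\big|\log|\phi_\zeta(x)|-\log\phi_{\Sigma_c}(x)\big|\le C+2|x|^2/J$. On the other hand,
$$\phi_+(x)/\phi_{\Sigma_c}(x)=(1-4/J)^{m/2}e^{2|x|^2/J},$$
and $C^{-1}\le(1-4/J)^{m/2}\le1$. All claims follow. ∎

### B A Variant of Assouad's Lemma

The following form allows the perturbations to overlap.

**Lemma B.1.** *Let $u_1,\dots,u_D$ be elements of a Hilbert space such that, for some $a_0,a_1>0$,*
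$$\|u_\ell\|^2\ge a_0,\qquad\Big\|\sum_\ell y_\ell u_\ell\Big\|^2\le a_1\sum_\ell y_\ell^2\quad\text{for all }y\in\mathbb R^D.$$
*Let $P_\omega$, $\omega\in\{\pm1\}^D$, be laws with $\int(\sqrt{dP_\omega}-\sqrt{dP_{\omega'}})^2\le a_0/(2a_1)$ whenever $\omega$ and $\omega'$ differ in one sign. Then every estimator satisfies*
$$\max_\omega\mathbb E_\omega\Big\|\hat G-\sum_\ell\omega_\ell u_\ell\Big\|^2\ge\frac{Da_0}2 .$$

*Proof.* Let $\omega$ be uniformly distributed. Put $\eta^2=a_0/(2a_1)$ and $x^2=\mathbb E\|\hat G\|^2$, which we may assume to be finite. For neighboring $\omega,\omega'$ and any statistic $\varphi$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_\omega\varphi-\mathbb E_{\omega'}\varphi|\le\eta\big(2\mathbb E_\omega\varphi^2+2\mathbb E_{\omega'}\varphi^2\big)^{1/2}.$$
Averaging yields $|\mathbb E[\omega_\ell\varphi]|\le\eta(\mathbb E\varphi^2)^{1/2}$. Take $\varphi=\langle\hat G,u_\ell\rangle$ and sum over $\ell$. By duality, $\sum_\ell\langle\hat G,u_\ell\rangle^2\le a_1\|\hat G\|^2$, so $\mathbb E\langle\hat G,\sum_\ell\omega_\ell u_\ell\rangle\le\eta x\sqrt{Da_1}$. Therefore
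$$\mathbb E\Big\|\hat G-\sum_\ell\omega_\ell u_\ell\Big\|^2\ge x^2-2\eta x\sqrt{Da_1}+Da_0\ge Da_0-\eta^2Da_1=\frac{Da_0}2 .\qquad∎$$
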